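# Minimax copula estimation for nonsynchronous financial data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the copula of the returns of $d$ assets that trade at different times and whose log-prices form a Lévy process. Under renewal trading times we give a uniformly consistent estimator that needs no ellipticity and no moments of the returns. Under Poisson trading times we find the minimax rate in the uniform norm, up to a logarithmic factor. For a record of $T$ return horizons and a fixed trading intensity, the rate is $T^{-1/(4d-4)}$. For two assets with $\lambda$ trades per horizon it is $T^{-1/2}+\lambda^{-1}T^{-1/4}$, uniformly in $\lambda$ bounded away from zero. Asynchronicity thus causes a polynomial loss that no correction can remove.

## 1. Introduction

The risk of a portfolio depends on how the returns of its constituents move together, and their copula describes this dependence in full. From $T$ independent synchronous returns, the empirical copula estimates it at the rate $T^{-1/2}$. Intraday prices, however, are recorded when trades occur, and different assets trade at different times. Treating such prices as synchronous weakens the measured dependence (Epps, 1979).

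Most remedies concern covariances, as in Hayashi and Yoshida (2005) and Barndorff-Nielsen et al. (2011). Ogihara and Uehara (2026) estimate drift and scale parameters of a bivariate Lévy process from nonsynchronous high-frequency data, and obtain the synchronous rate. Bücher and Vetter (2013, Section 5.2) estimate tail integrals of the Lévy measure from nonsynchronous data with vanishing mesh. Amorino and Gloter (2022) study the effect of asynchronicity on estimating the invariant density of a diffusion. At low frequency, Neumann and Reiß (2009) and Palmes (2014) treat equidistant observations of a Lévy process, and Kappus (2015) treats irregular observations in one dimension.

The closest work on the copula of the returns is Chakrabarti and Sen (2023). They consider two log-prices with independent stationary increments, observed at independent renewal times. Their main result (Theorem 2 of the arXiv version) states that a plug-in estimator with a corrected correlation converges uniformly. It requires an elliptical copula and a further condition on unobserved returns, and it gives no rate. For other copulas they propose a correction calibrated by simulation.

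This paper improves that result in three ways, using different estimators.

1. Uniform consistency holds for every Lévy process with continuous margins, in every dimension (Theorem 1).
2. Under Poisson trading, a data-driven estimator has the rates stated in the abstract, up to a factor $(\log T)^{9/2}$, uniformly over this whole class (Theorem 2).
3. No estimator improves on those rates, even if the margins are known (Theorem 3).

Theorems 2 and 3 form the main result. We know of no earlier rate or lower bound for this problem.

Several tools are borrowed. The minimum distance step follows Neumann and Reiß (2009). The telescoping sum is that of multilevel Monte Carlo (Giles, 2008). Estimating the law of a sum by recombining observations is an idea found in Frees (1994) and Schick and Wefelmeyer (2004). Durations are matched by random subset sums, as studied by Lueker (1998). Lemma 1 rests on a classical concentration bound (Esseen, 1968; Petrov, 1975, Chapter III) and parallels the noise stability theorem of Peres (2004). The high-frequency perturbation in the lower bound is standard in deconvolution (Fan, 1991).

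Section 2 treats consistency, Section 3 the upper bound and Section 4 the lower bound. Section 5 concludes, and Appendix A contains the proofs.

## 2. Estimation of a general copula

Let $d\ge2$ and $[d]=\{1,\dots,d\}$. Asset $j$ has log-price $Z^j$ and a locally finite set $\Pi_j$ of trading times. We observe $(t,Z^j_t)$ for $t\in\Pi_j\cap[0,T]$, where $T$ is an integer. The unit of time is the return horizon. Two assumptions are in force throughout.

$\mathcal A_1$: $Z=(Z^1,\dots,Z^d)$ is a Lévy process, and the margins of $Z_1$ are continuous.

$\mathcal A_2$: $(\Pi_1,\dots,\Pi_d)$ is independent of $Z$.

Let $\mathcal Z$ be the class of processes satisfying $\mathcal A_1$. The target is the copula $C$ of $Z_1$.

Write $P_t$ for the law of $Z_t$ and $e^{t\psi}$ for its characteristic function. For $S\subseteq[d]$, let $u_S$ be the vector $u$ with its coordinates outside $S$ set to zero, and let $P^S_t$ be the law of $(Z_t)_S$. The family of nonempty proper subsets of $[d]$ is $\mathcal S$. For a finite signed measure $\mu$ on $\mathbb R^d$ put
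$$\|\mu\|=\sup_{x\in\mathbb R^d}|\mu((-\infty,x])|.$$
Convolution with a probability measure does not increase this norm.

Our estimators of $P_1$ are signed measures $\hat P$ of total mass one. Let $\hat F$ be the distribution function of $\hat P$, with margins $\hat F_j$. For $u\in(0,1)^d$ define
$$\hat C(u)=\hat F(\hat q_1(u_1),\dots,\hat q_d(u_d)),\qquad \hat q_j(u_j)=\inf\{x:\hat F_j(x)\ge u_j\}.$$
We have $\hat F_j(\hat q_j-)\le u_j\le\hat F_j(\hat q_j)$. The true margin $F_j$ is continuous, so $|F_j(\hat q_j)-u_j|\le\|\hat P-P_1\|$. Since $C$ is 1-Lipschitz in each argument,
$$\|\hat C-C\|_\infty\le(d+1)\|\hat P-P_1\|.\tag{1}$$

### 2.1. Pairing method

**Definition 1.** Let $\emptyset\ne S\subseteq[d]$. Choose $s_j,t_j\in\Pi_j$ for $j\in S$, with $\max s_j<\min t_j$. The corresponding *$S$-return* has coordinates $Z^j_{t_j}-Z^j_{s_j}$ for $j\in S$, and zero elsewhere. Its *span* is $(\min s_j,\max t_j]$ and its *core* is $\min t_j-\max s_j$. Its *gap* is the larger of $\max s_j-\min s_j$ and $\max t_j-\min t_j$.

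For nonempty $U\subseteq S$, let $b_U$ be the length of the set of times that lie in $(s_j,t_j]$ for exactly the indices $j\in U$. We call $b=(b_U)$ the *profile*. The entry $b_S$ is the core, and the other entries sum to at most twice the gap. Given the trading times, the return has law $\ast_U P^U_{b_U}$, with characteristic exponent
$$\Psi_{b,\psi}(u)=\sum_U b_U\,\psi(u_U).\tag{2}$$
Returns with disjoint spans are conditionally independent.

Every selection of returns below uses the trading times only. Ties are broken by a fixed ordering of the trade indices.

### 2.2. A consistent estimator

Fix an enumeration of the exponents of compound Poisson processes with finitely many jump vectors, all rates and jump vectors being rational. Let $\gamma$ be the standard Gaussian law on $\mathbb R^d$.

> **Algorithm 1.**
>
> 1. Take a largest family of $[d]$-returns with cores at least 1 and disjoint spans in $[0,T]$. Let $n$ be its size. If $n=0$, return $\hat P=\delta_0$.
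> 2. Discard the returns whose spans are longer than $2T/n$.
> 3. Divide the space of profiles into cubes of side $T^{-1/2^{d+1}}$, and keep the returns in a fullest cube. Let $\hat\phi$ be their empirical characteristic function and $b_T$ the profile of the first one.
> 4. Let $\hat\psi$ be the first listed exponent for which $\|\hat\phi-\exp\Psi_{b_T,\hat\psi}\|_{L^2(\gamma)}$ is within $1/T$ of its infimum over the list. Return the law $\hat P$ with characteristic function $e^{\hat\psi}$.

**Theorem 1.** *Suppose each $\Pi_j$ is a renewal process with positive interarrival times of finite mean. For every $Z\in\mathcal Z$, the estimator of Algorithm 1 satisfies $\|\hat C-C\|_\infty\to0$ almost surely.*

See Appendix A.1 for the proof. The renewal processes may be lattice and may depend on one another. Finite mean durations are also implicit in the correction factor of Chakrabarti and Sen.

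## 3. Rate of convergence

Fix $\lambda_0>0$ and let $\lambda\ge\lambda_0$, possibly depending on $T$. The symbols $\lesssim$ and $\gtrsim$ hide positive constants that depend only on $d$ and $\lambda_0$. From now on, $T$ exceeds a threshold that depends only on $d$ and $\lambda_0$. The sampling assumption of this section is the following.

$\mathcal A_3$: There are independent Poisson processes $\Pi_j'\subseteq\Pi_j$, each of rate $\lambda$.

This covers independent Poisson processes with unequal rates of at least $\lambda$. The estimator will use neither $\lambda$ nor the subsets $\Pi_j'$.

### 3.1. The cost of a timing error

Call a random vector $\xi$ *$s$-small* if each coordinate $\xi^j$ is distributed as $\int g_j\,dZ^j$ for a deterministic step function $g_j$ such that
$$|g_j|\le1,\qquad \int g_j(t)\,dt=0,\qquad \operatorname{Leb}\{g_j\neq0\}\le s.$$
The middle condition removes the drift. Put $\Omega(x)=\|P_{1/2}*(\delta_x-\delta_0)\|$.

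**Lemma 1.** *If $\xi$ is $s$-small, then $E\,\Omega(\xi)\lesssim\sqrt s$ and $E\,\Omega(\xi)^2\lesssim s\log(e+1/s)$.*

See Appendix A.2. The lemma suggests the rate heuristically. A gap $w$ costs about $\sqrt w$. For fixed $\lambda$, about $Tw^{2d-2}$ returns of moderate length have gap at most $w$. The smallest available gap therefore costs $T^{-1/(4d-4)}$. The difficulty is that very few returns have such a gap, and their durations differ from the horizon.

### 3.2. Matching the durations

Put $k=2\lceil\log_2T\rceil$ and fix a tolerance $\tau\in[1/T,\,1/(2k^7)]$.

**Definition 2.** An *$(S,a,w)$-bundle* is a sum of $k$ $S$-returns with disjoint spans and gaps at most $w$, whose cores add up to a number in $[a,a+\tau]$. Its profile is the sum of their profiles.

The next lemma shows that the time needed to collect a bundle has a bound free of $\tau$.

**Lemma 2.** *Let the trading times be independent Poisson processes of rate $\lambda$. Let $|S|=s\ge1$, $\tau\le a\le2$ and $0<w\le a/(2k)$. There is a randomized stopping time by which an $(S,a,w)$-bundle has been observed, and whose mean is*
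$$\lesssim\ ka+\frac{k^3}{a\,\lambda^{2s}w^{2s-2}}.\tag{3}$$

See Appendix A.3.

### 3.3. Corrected estimator

Let $\check P^S_t$ be the reflection of $P^S_t$ in the origin, and define the convolution semigroup
$$N_t=\ast_{S\in\mathcal S}\,(P^S_t*\check P^S_t).$$
Set
$$w_l=2^lk^5\tau,\qquad c_l=3k^2w_l,\qquad m_l=2^lk^3,$$
and let $L\ge0$ be the largest integer with $w_L\le1/(2k^2)$. Then
$$c_0=3k^7\tau,\qquad \tfrac34<c_L\le\tfrac32,\qquad 2^L\le T/(2k^7).\tag{4}$$
In particular $L\le k$ and $m_l\le T$ for $l\le L$.

Put $V_l=P_1*N_{c_l}$. Since $c_{l+1}=2c_l$, we have $V_{l+1}=V_l*N_{c_l}$, and so
$$V_0=V_L+\sum_{l<L}V_l*(\delta_0-N_{c_l}).\tag{5}$$
By Lemma 1, $V_0$ is close to $P_1$. We estimate the term of level $l$ from returns with gap at most $w_l$. Such returns are scarce when $l$ is small, but the term to be estimated is then small too.

> **Algorithm 2.** All returns used must have disjoint spans in $[0,T]$.
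>
> 1. For each $j$ take a $(\{j\},c_0,\tau)$-bundle, called a *pilot*. Let $\hat\beta_j$ be its $j$th coordinate divided by the sum of its cores.
> 2. For each $l\le L$ form $km_l$ *main vectors*, as follows. Take a $([d],1/k,w_l)$-bundle, with profile $b$. For every $S\in\mathcal S$, add an $(S,c_l/k-b_S,\tau)$-bundle and subtract an $(S,c_l/k,\tau)$-bundle.
> 3. For each $l<L$ form $m_l$ *noise vectors*. Each is the sum over $S\in\mathcal S$ of a difference of two $(S,c_l,\tau)$-bundles.
> 4. Coordinate $j$ of each vector is a signed sum of increments of $Z^j$. Let $t_j$ be the corresponding signed sum of their durations. Subtract $\hat\beta_j(t_j-1/k)$ from this coordinate for a main vector, and $\hat\beta_jt_j$ for a noise vector.
> 5. Split the main vectors of level $l$ into $k$ groups of size $m_l$, with empirical measures $\hat A_{l,1},\dots,\hat A_{l,k}$. Put $\hat V_l=\hat A_{l,1}*\dots*\hat A_{l,k}$. Let $\hat N_l$ be the empirical measure of the noise vectors of level $l$. Return
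> $$\hat P=\hat V_L+\sum_{l<L}\hat V_l*(\delta_0-\hat N_l).$$

In step 2 we have $b_S\le2kw_l$, so $c_l/k-b_S\ge kw_l>0$.

Call $\tau$ *feasible* if all the required bundles exist. This is a property of the trading times alone. We run the algorithm with the smallest feasible $\tau\in[1/T,1/(2k^7)]$ of the form $2^i/T$, $i\in\mathbb Z$. If there is none, we put $\hat P=\delta_0$.

**Theorem 2.** *Under $\mathcal A_1$–$\mathcal A_3$, the estimator of Algorithm 2 satisfies*
$$\sup_{Z\in\mathcal Z}E\|\hat C-C\|_\infty\lesssim(\log T)^{9/2}\,r,\qquad r=\begin{cases}T^{-1/2}+\lambda^{-1}T^{-1/4},&d=2,\\ T^{-1/(4d-4)},&d\ge3.\end{cases}$$
*The same bound holds for $\sup_{Z\in\mathcal Z}E\|\hat P-P_1\|$.*

See Appendix A.4. The function $\hat C$ need not be a copula. Replacing it by a nearest copula in the uniform norm at most doubles the error.

## 4. Optimality of the rate

**Theorem 3.** *Let $\Pi_1,\dots,\Pi_d$ be independent Poisson processes of rate $\lambda\ge\lambda_0$. For every $d\ge2$,*
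$$\inf_{\tilde C}\ \sup_{Z\in\mathcal Z}E\|\tilde C-C\|_\infty\ \gtrsim\ T^{-1/2}+\lambda^{-1}T^{-1/(4d-4)},$$
*where the infimum is over all estimators. The bound remains true if the margins are known and $Z_1$ has a smooth density and moments of all orders.*

See Appendix A.5. The second term comes from two strongly dependent processes with the same $(d-1)$-dimensional margins and the same mixed moments of every order. Even exact knowledge of the correlation matrix would not separate them.

Theorems 2 and 3 agree up to the logarithmic factor for every $d$ when $\lambda$ is fixed, and for every $\lambda\ge\lambda_0$ when $d=2$. For two assets, the synchronous rate $T^{-1/2}$ is recovered up to that factor once $\lambda\ge T^{1/4}$. It is unattainable when $\lambda=o(T^{1/4})$.

## 5. Conclusion and future directions

Nonsynchronous prices determine the copula of Lévy returns without any assumption on its form. In the worst case the asynchronicity costs a power of $T$, and we have identified that power in every dimension.

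The logarithmic gap between the bounds remains open, as does the sharp dependence on a growing $\lambda$ when $d\ge3$. Algorithm 2 is built to establish the rate and needs very long records, so a practical version would be useful. Microstructure noise and price-dependent trading times are not covered.

## References

Amorino, C. and Gloter, A. (2022). Estimation of the invariant density for discretely observed diffusion processes: impact of the sampling and of the asynchronicity. arXiv:2203.01055.

Barndorff-Nielsen, O. E., Hansen, P. R., Lunde, A. and Shephard, N. (2011). Multivariate realised kernels. *J. Econometrics* 162, 149–169.

Bücher, A. and Vetter, M. (2013). Nonparametric inference on Lévy measures and copulas. *Ann. Statist.* 41, 1485–1515.

Chakrabarti, A. and Sen, R. (2023). Copula estimation for nonsynchronous financial data. *Sankhya B* 85, 116–149. arXiv:1904.10182.

Epps, T. W. (1979). Comovements in stock prices in the very short run. *J. Amer. Statist. Assoc.* 74, 291–298.

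Esseen, C. G. (1968). On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete* 9, 290–308.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* 19, 1257–1272.

Frees, E. W. (1994). Estimating densities of functions of observations. *J. Amer. Statist. Assoc.* 89, 517–525.

Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Oper. Res.* 56, 607–617.

Hayashi, T. and Yoshida, N. (2005). On covariance estimation of non-synchronously observed diffusion processes. *Bernoulli* 11, 359–379.

Kappus, J. (2015). Nonparametric estimation for irregularly sampled Lévy processes. arXiv:1511.05780.

Lueker, G. S. (1998). Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures Algorithms* 12, 51–62.

Neumann, M. H. and Reiß, M. (2009). Nonparametric estimation for Lévy processes from low-frequency observations. *Bernoulli* 15, 223–248.

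Ogihara, T. and Uehara, Y. (2026). Gaussian quasi-likelihood estimation for nonsynchronously observed Lévy processes. arXiv:2611.25329.

Palmes, C. (2014). Low frequency Lévy copula estimation. arXiv:1409.8627.

Peres, Y. (2004). Noise stability of weighted majority. arXiv:math/0412377.

Petrov, V. V. (1975). *Sums of Independent Random Variables.* Springer.

Schick, A. and Wefelmeyer, W. (2004). Estimating invariant laws of linear processes by U-statistics. *Ann. Statist.* 32, 603–632.

## Appendix A. Proofs

### A.1. Proof of Theorem 1

Let $D_j$ be an interarrival time of $\Pi_j$. By the strong law, the set of $t$ with $\Pi_j\cap[t,t+M]=\emptyset$ has asymptotic density $E(D_j-M)_+/ED_j$. Choose $M$ so that each of these densities is below $1/(4d)$. Then the times $t$ for which every asset trades in both $[t,t+M]$ and $[t+M+1,t+2M+1]$ have lower density at least $1/2$. Selecting such times greedily shows that $\liminf n/T>0$ almost surely.

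Condition on trading times with this property. Step 2 keeps at least $n/2$ returns, and their profiles stay in a bounded set. That set meets $O(\sqrt T)$ cubes, so step 3 keeps at least a constant multiple of $\sqrt T$ returns.

The sixth moment inequality for bounded independent summands and Jensen's inequality give
$$E\|\hat\phi-E\hat\phi\|_{L^2(\gamma)}^6=O(T^{-3/2}).$$
The side of the cube tends to zero, so $E\hat\phi-\exp\Psi_{b_T,\psi}\to0$ pointwise and boundedly. By the Borel–Cantelli lemma, $\|\hat\phi-\exp\Psi_{b_T,\psi}\|_{L^2(\gamma)}\to0$ almost surely.

The listed laws are weakly dense among infinitely divisible laws, so $\psi$ is a pointwise limit of listed exponents. The infimum in step 4 is therefore at most the value at $\psi$. Hence, almost surely,
$$\|\exp\Psi_{b_T,\hat\psi}-\exp\Psi_{b_T,\psi}\|_{L^2(\gamma)}\to0.$$

Every subsequence has a further subsequence along which $b_T\to b$, with $b_{[d]}\ge1$, and $\exp\Psi_{b_T,\hat\psi}\to\exp\Psi_{b,\psi}$ almost everywhere. These are characteristic functions, so the laws converge weakly and the convergence is locally uniform. The limit has no zeros, so the continuous logarithms converge too.

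If $u=u_S$, then (2) reads
$$\Psi_{b,\psi}(u)=\Big(\sum_{U\supseteq S}b_U\Big)\psi(u)+\sum_{U\not\supseteq S}b_U\,\psi(u_{S\cap U}),$$
and likewise for $(b_T,\hat\psi)$. The coefficient in parentheses is at least 1. Induction on $|S|$ gives $\hat\psi\to\psi$ pointwise along the subsequence.

Thus $\hat P\to P_1$ weakly along the whole sequence. The margins of $P_1$ are continuous, so $\|\hat P-P_1\|\to0$ by Pólya's theorem. Now apply (1). ∎

### A.2. Proof of Lemma 1

Put $\omega_j(y)=\sup_x\Pr(x<Z^j_{1/2}\le x+y)$. Then $\Omega(x)\le\sum_j\omega_j(|x_j|)$. Fix $j$, let $\sigma^2$ and $\nu$ be the Gaussian variance and Lévy measure of $Z^j$, and set
$$\Lambda(y)=\frac{\sigma^2}{y^2}+\int\min\Big(1,\frac{x^2}{y^2}\Big)\nu(dx),\qquad y>0.$$

We first recall why $\omega_j(y)\lesssim\Lambda(y)^{-1/2}$. Esseen's inequality states that, for every real random variable $X$,
$$\sup_x\Pr(x\le X\le x+y)\lesssim\int_{-1}^1|Ee^{itX/y}|\,dt.$$
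Let $h_v(t)=(1-\cos tv)/\min(1,v^2)$ for $v\neq0$, and $h_0(t)=t^2/2$. For $X=Z^j_{1/2}$, the integrand equals $\exp\{-\frac12\Lambda(y)\int h_v(t)\,\pi(dv)\}$ for a probability measure $\pi$. By Jensen's inequality,
$$\omega_j(y)\lesssim\sup_v\int_{-1}^1e^{-\Lambda(y)h_v(t)/2}\,dt\lesssim\Lambda(y)^{-1/2}.$$
The last step uses $h_v(t)\ge t^2/3$ when $|v|\le1$, and periodicity when $|v|>1$.

Next consider $\int g_j\,dZ^j$. A jump larger than $y$ in absolute value occurs in $\{g_j\ne0\}$ with probability at most $s\,\nu(|x|>y)$. With such jumps removed, the integral has mean zero, because $\int g_j=0$. Its variance is at most $s(\sigma^2+\int_{|x|\le y}x^2\,\nu(dx))$. Chebyshev's inequality gives
$$\Pr(|\xi^j|\ge y)\le s\Lambda(y).$$

For $z>0$, the set $\{y:\omega_j(y)>z\}$ is empty or a half-line in $(0,\infty)$. On it, $\Lambda(y)\lesssim z^{-2}$. Hence $\Pr(\omega_j(|\xi^j|)>z)\lesssim s/z^2$, and so
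$$\Pr(\Omega(\xi)>z)\lesssim\min(1,s/z^2).$$
Since $\Omega\le1$, integration against $dz$ and $2z\,dz$ over $(0,1)$ gives the two claims. ∎

### A.3. Proof of Lemma 2

Put $\ell=a/(2k)$. Decreasing $w$ by a factor of at most 2, we may assume that $\ell/w$ is an integer.

A *trial* consists of two windows of length $\ell$, separated by a pause $g\in[0,a/k]$ to be chosen. Each window is divided into cells of length $w$. The trial succeeds if each window has a cell in which every asset of $S$ trades. A cell has this property with probability $(1-e^{-\lambda w})^s$. The success probability therefore satisfies
$$q\gtrsim\min(1,\lambda^sw^{s-1}\ell)^2.$$
Trials are run one after another, and each takes time at most $4\ell$.

In a successful trial, pick one such cell uniformly in each window. In that cell pick one trade of each asset of $S$ uniformly. This gives an $S$-return with gap at most $w$. Its core is $g+D$, where $0<D<2\ell$ and the law of $D$ does not depend on $g$.

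The chosen cell is uniform in its window, and the chosen trades are independent and uniform in the cell. So the latest chosen trade of the first window has density at most $d/\ell$. It is independent of the second window, so $D$ also has density at most $d/\ell$.

A sum of $k$ independent copies of $D$ lies in $(0,a)$. For some multiple $a'\in[0,a]$ of $\tau$, it therefore falls in $[a',a'+\tau]$ with probability $p\ge\tau/(2a)$. Take $g=(a-a')/k$.

Arrange $2k$ successful trials in $k$ pairs. Let $X$ count the ways of choosing one return from each pair so that the cores sum to a number in $[a,a+\tau]$. Then $EX=2^kp\ge T^2\tau/4\ge1$.

Given two different choices, the second uses a return that the first does not. Conditioning on all other returns shows that both are counted with probability at most $p\,d\tau/\ell\le4dkp^2$. Thus $EX^2\le(1+4dk)(EX)^2$, and
$$\Pr(X>0)\ge(1+4dk)^{-1}.$$

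Repeat with fresh trials until $X>0$. The mean number of trials is at most $2k(1+4dk)/q$. The mean time is $\lesssim k^2\ell/q$, which gives (3). ∎

### A.4. Proof of Theorem 2

In Steps 1–4 we condition on the trading times and show that, for any feasible $\tau$,
$$E\|\hat P-P_1\|\lesssim k\sqrt{c_0}\lesssim k^{9/2}\sqrt\tau.\tag{6}$$
We use repeatedly that, for probability measures $Q$ and $Q'$,
$$\|P_{1/2}*Q*(Q'-\delta_0)\|\le\int\Omega\,dQ'.\tag{7}$$

**Step 1: the bias.** Given the pilots, the main and noise vectors are independent. Let $\bar A_{l,i}$ and $\bar N_l$ be the conditional means of $\hat A_{l,i}$ and $\hat N_l$ given the pilots. Put $\bar V_l=\bar A_{l,1}*\dots*\bar A_{l,k}$.

By (2), before step 4 of the algorithm a main vector is distributed as a draw from $P_{1/k}*N_{c_l/k}$ plus an independent *excess*. A noise vector is distributed as a draw from $N_{c_l}$ plus an independent excess. In both cases the excess is a signed sum of independent terms with laws $P^U_t$.

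The full bundle contributes at most $\tau$ to the total duration of these terms. Each other bundle contributes at most $\tau+2k\tau$. The total duration of an excess is thus at most $2^{d+3}k\tau\le c_0/k$. Step 4 of the algorithm subtracts from coordinate $j$ exactly $\hat\beta_j$ times the signed duration of the excess in that coordinate.

Consider a sum of at most $k$ excesses, corrected in this way. Its signed duration in coordinate $j$ is at most $c_0$ in absolute value, while the $j$th pilot has duration in $[c_0,2c_0]$. The pilot increments therefore enter with a weight in $[-1,1]$, and the weighted durations sum to zero. So the corrected sum is $3c_0$-small when the pilots are regarded as random.

Now $\bar V_l$ is an average of measures $V_l*Q'$, where $Q'$ is the conditional law of such a sum given the pilots. Likewise $\bar N_l$ is an average of measures $N_{c_l}*Q'$. Also, a draw from $N_{c_0}$ is $2^dc_0$-small. By (7) and Lemma 1,
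$$E\|\bar V_l-V_l\|+E\|P_{1/2}*(\bar N_l-N_{c_l})\|+\|V_0-P_1\|\lesssim\sqrt{c_0}.\tag{8}$$

We record two further consequences of this description. Each $\bar A_{l,i}$ is $P_{1/k}$ convolved with a probability measure. Each corrected noise vector of level $l$ is $2^{d+1}c_l$-small.

**Step 2: a maximal inequality.** Let $\mu_1,\dots,\mu_m$, with $m\le T$, be independent random signed measures of total variation at most $2^{k+1}$. We claim that, with $K$ depending only on $d$,
$$E\Big\|\frac1m\sum_i(\mu_i-E\mu_i)\Big\|\le K\sqrt{\frac km}\,\Big(\frac1m\sum_iE\|\mu_i\|^2\Big)^{1/2}+4^{-k}.\tag{9}$$

By symmetrization, the left side is at most $2E\|m^{-1}\sum_i\epsilon_i\mu_i\|$, where the $\epsilon_i$ are independent random signs. Condition on the $\mu_i$. The measure $\sum_i|\mu_i|$ has mass at most $2^{2k+1}$. Each axis can therefore be cut at $e^{O(k)}$ points so that every remaining open interval has marginal mass at most $4^{-k}/(2d)$.

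Products of these points and intervals partition $\mathbb R^d$ into $e^{O(k)}$ cells. On a cell, the distribution function of each $\mu_i$ varies by at most $4^{-k}/2$. At a fixed point, the symmetrized average is sub-Gaussian with variance parameter at most $m^{-2}\sum_i\|\mu_i\|^2$. Take one point from each cell and bound the expected maximum of these $e^{O(k)}$ sub-Gaussian variables. Jensen's inequality then gives (9).

**Step 3: fluctuations of the convolution.** Let $H$ be a fixed signed measure of total variation at most 2. We claim that, conditionally on the pilots,
$$E\|(\hat V_l-\bar V_l)*H\|\lesssim2^{-l/2}\|P_{1/2}*H\|+T^{-1}.\tag{10}$$
Expanding the convolution gives
$$(\hat V_l-\bar V_l)*H=\sum_{\emptyset\ne I\subseteq[k]}G_I*\Big(\ast_{i\in I}(\hat A_{l,i}-\bar A_{l,i})\Big),\qquad G_I=H*\Big(\ast_{i\notin I}\bar A_{l,i}\Big).$$

Put $\eta=K\sqrt{k/m_l}=K2^{-l/2}/k\le1/2$. Let $G$ be a fixed signed measure of total variation at most $2^{k+1}$. Apply (9) to the translates of $G$ by the main vectors of group $i$. They all have norm $\|G\|$, so
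$$E\|G*(\hat A_{l,i}-\bar A_{l,i})\|\le\eta\|G\|+4^{-k}.$$
The groups are independent, and each factor at most doubles the total variation. Applying this bound to one factor at a time shows that the term indexed by $I$ has expected norm at most $\eta^{|I|}\|G_I\|+2\cdot4^{-k}$.

If $|I|\le k/2$, then $G_I$ is $P_{1/2}*H$ convolved with a probability measure, so $\|G_I\|\le\|P_{1/2}*H\|$. Otherwise we use $\|G_I\|\le2$. Since $k\eta\le K2^{-l/2}$,
$$\sum_{n\ge1}\binom kn\eta^n\le e^{k\eta}-1\lesssim2^{-l/2},\qquad\sum_{n>k/2}\binom kn\eta^n\le2^{-k/2}(1+2\eta)^k\lesssim T^{-1}.$$
The additive terms total at most $2^{1-k}$. This proves (10).

**Step 4: proof of (6).** By (5),
$$\hat P-V_0=(\hat V_L-\bar V_L)+(\bar V_L-V_L)+\sum_{l<L}(R_{l,1}+R_{l,2}+R_{l,3}),$$
where
$$\begin{aligned}R_{l,1}&=(\hat V_l-\bar V_l)*(\delta_0-\hat N_l),\\ R_{l,2}&=\bar V_l*(\bar N_l-\hat N_l),\\ R_{l,3}&=\bar V_l*(N_{c_l}-\bar N_l)+(\bar V_l-V_l)*(\delta_0-N_{c_l}).\end{aligned}$$
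Each term has expected norm $\lesssim\sqrt{c_0}$, for the following reasons.

- For $\bar V_L-V_L$ and $R_{l,3}$, use (8).
- For $\hat V_L-\bar V_L$, use (10) with $H=\delta_0$. By (4), $2^{-L}=c_0/c_L\lesssim c_0$.
- For $R_{l,1}$, condition also on the noise vectors and use (10). By (7) and Lemma 1, $E\|P_{1/2}*(\delta_0-\hat N_l)\|\lesssim\sqrt{c_l}=2^{l/2}\sqrt{c_0}$.
- For $R_{l,2}$, apply (9) given the pilots to $\mu_i=P_{1/2}*(\delta_{\xi_i}-\delta_0)$, where the $\xi_i$ are the noise vectors. Jensen's inequality and Lemma 1 give $E\|R_{l,2}\|\lesssim\sqrt{k/m_l}\,\sqrt{kc_l}+4^{-k}\lesssim\sqrt{c_0}$.

Since $L\le k$ and $\|V_0-P_1\|\lesssim\sqrt{c_0}$, we obtain (6).

**Step 5: feasibility.** Take $\tau=2^i/T\in[r^2,2r^2)$, which is in the permitted range for large $T$. In both cases of the definition of $r$,
$$\lambda^{2d}\tau^{2d-2}\gtrsim T^{-1},\qquad\lambda^{2s}\tau^{2s-1}\gtrsim T^{-1+1/(2d-2)}\quad(1\le s<d).\tag{11}$$

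Adding trades preserves feasibility, so we may use only the $\Pi_j'$. Collect the required bundles one after another. All their parameters meet the conditions of Lemma 2. By the strong Markov property, (3) bounds the conditional mean time for each bundle, even when its target $a$ depends on earlier bundles. We count the pilots with the noise bundles of level 0.

At level $l$ there are $O(km_l)$ bundles with $a\le3/(2k)$ and $O(m_l)$ bundles with $a\le3/2$. By (4), the first terms of (3) total
$$\lesssim k\sum_{l\le L}m_l\lesssim T/k^3.$$

For bundles with $S=[d]$, the second terms of (3) total, by (11),
$$\lesssim\sum_{l\le L}\frac{k^5m_l}{\lambda^{2d}w_l^{2d-2}}\le\sum_{l\le L}\frac{2^{-l}k^{-2}}{\lambda^{2d}\tau^{2d-2}}\lesssim\frac T{k^2}.$$

The other bundles have $a\ge kw_l$ and $w=\tau$. Their second terms total
$$\lesssim\sum_{l\le L}\ \max_{s<d}\frac{k^3m_l}{w_l\,\lambda^{2s}\tau^{2s-2}}\lesssim k^2T^{1-1/(2d-2)}.$$

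The whole collection thus takes mean time $\lesssim T/k^2$, which is at most $T/(2k)$ for large $T$. By Markov's inequality, it fits into an interval of length $T/k$ with probability at least $1/2$. The interval $[0,T]$ provides $k$ independent attempts, so $\tau$ is feasible with probability at least $1-2^{-k}\ge1-T^{-2}$.

On that event the selected tolerance is at most $2r^2$. Off it, either (6) bounds the conditional risk by $O(k)$, or $\hat P=\delta_0$ and the error is at most 1. Hence $E\|\hat P-P_1\|\lesssim k^{9/2}r$, and (1) completes the proof. ∎

### A.5. Proof of Theorem 3

We use the two-point bound. Suppose two processes have copulas $C^\pm$ and their data laws are within total variation distance $1/2$. Then every estimator has risk at least $\frac14\|C^+-C^-\|_\infty$ under one of them. If their margins agree, then $\|C^+-C^-\|_\infty=\|P_1^+-P_1^-\|$.

**Step 1: the term $T^{-1/2}$.** To a standard Brownian motion in $\mathbb R^d$ add independent Poisson jumps $e_1+e_2$, $e_1$ and $e_2$, at rates $\alpha$, $2-\alpha$ and $2-\alpha$. The margins do not depend on $\alpha$. For $\alpha\in[1,3/2]$, differentiating the Poisson weights gives
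$$\partial_\alpha\Pr(Z^1_1\le0,\,Z^2_1\le0)=\Pr(-1<Z^1_1\le0,\,-1<Z^2_1\le0)\gtrsim1.$$
Take $\alpha=1$ and $\alpha=1+\kappa T^{-1/2}$. The Kullback–Leibler divergence between the laws of the entire paths on $[0,T]$ is $\lesssim\kappa^2$. For a small constant $\kappa$, Pinsker's inequality gives the lower bound $T^{-1/2}$.

This term dominates when $\lambda>\sqrt T$, so we now assume $\lambda\le\sqrt T$.

**Step 2: two processes.** Let $\kappa\in(0,1)$ be a new constant, to be fixed at the end. Put
$$\theta=\kappa T^{-1/(4d-4)},\qquad\varepsilon=\theta/\lambda.$$
We take $T\ge\kappa^{-2}$, and large enough that $\varepsilon\le1$. The hidden constants below do not depend on $\kappa$.

Let $g$ be a Schwartz probability density whose Fourier transform $\mathcal Fg$ is supported in $[-\frac1{2d},\frac1{2d}]^d$. The normalized square of a suitable real band-limited Schwartz function will do. Put
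$$v=(1,\dots,1,1-d),\qquad q(x)=g(x)\cos(v\cdot x),\qquad g_\pm=g\pm q.$$
Write $\mathbf 1=(1,\dots,1)$. For $S\in\mathcal S$, the number $v\cdot\mathbf 1_S$ is a nonzero integer. Therefore
$$|u\cdot\mathbf 1_S|\ge\tfrac12\qquad\text{for all }u\in\operatorname{supp}\mathcal Fq\text{ and }S\in\mathcal S.\tag{12}$$
In particular $\mathcal Fq$ vanishes near every coordinate hyperplane, so $g_\pm$ are probability densities. Also $\mathcal Fq(v)=1/2$.

Let $Y^\pm$ be a standard Brownian motion $W$ in $\mathbb R^d$ plus an independent compound Poisson process of rate 1 and jump density $g_\pm$. With a further independent real Brownian motion $B$, define
$$Z^\pm_t=B_t\mathbf 1+\varepsilon Y^\pm_t.$$
The vectors $Z^\pm_1$ have smooth densities and all moments. Their characteristic functions agree near every coordinate hyperplane. So their proper margins and their mixed moments agree.

**Step 3: the copulas are separated.** For $x\in\mathbb R^d$ let $M_\pm(x)=E\min_j(x_j-Y_1^{\pm,j})$. Then
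$$\partial_{x_d}M_\pm(x)=\Pr\big(Y_1^{\pm,j}-Y_1^{\pm,d}<x_j-x_d\text{ for all }j<d\big).$$
If $M_+\equiv M_-$, the two variables $v\cdot Y^\pm_1=\sum_{j<d}(Y_1^{\pm,j}-Y_1^{\pm,d})$ would have the same law. This contradicts $\mathcal Fq(v)=1/2$.

Fix $x$, depending only on $d$, with $M_+(x)\ne M_-(x)$. Expanding the normal distribution function $\Phi$ at zero gives
$$\Pr(Z^\pm_1\le\varepsilon x)=E\,\Phi\big(\varepsilon\min_j(x_j-Y_1^{\pm,j})\big)=\frac12+\frac{\varepsilon M_\pm(x)}{\sqrt{2\pi}}+O(\varepsilon^2).$$
Hence $\|C^+-C^-\|_\infty\gtrsim\varepsilon$ for large $T$.

**Step 4: hiding one jump.** Fix the trading times and $t>0$. Consider the observations
$$B_u+\varepsilon W^j_u+\varepsilon J^j1\{u\ge t\},\qquad u\in\Pi_j\cap[0,T],\ j\in[d],$$
where $J$ is independent of $(B,W)$. Let $\vartheta(t)$ be the total variation distance between their laws under $J\sim g_+$ and $J\sim g_-$.

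For an integer $n\ge1$, call $t$ *$n$-hidden* if there are $S\in\mathcal S$ and an absolutely continuous $h=(h_0,\dots,h_d)$ on $[0,\infty)$ such that $h(0)=0$, $0<\int|h'|^2\le5d/n$, and
$$h_0(u)+\varepsilon h_j(u)=\varepsilon\,1\{j\in S\}\,1\{u\ge t\}\qquad\text{for all }j\in[d],\ u\in\Pi_j.\tag{13}$$
We claim that
$$\vartheta(t)\lesssim e^{-n/(80d)}\qquad\text{if }t\text{ is }n\text{-hidden}.\tag{14}$$

Let $\sigma^{-2}=\int|h'|^2$ and $\zeta=\sigma\int h'\cdot d(B,W)$. Then $\zeta$ is standard normal and independent of the process $(B,W)-\sigma\zeta h$. By (13), the observations are a function of this process and of $J+\sigma\zeta\mathbf 1_S$.

Thus $\vartheta(t)\le\|f\|_{L^1}$, where $f$ is $q$ convolved with the law of $\sigma\zeta\mathbf 1_S$. We have $\mathcal Ff(u)=\mathcal Fq(u)\,e^{-\sigma^2(u\cdot\mathbf 1_S)^2/2}$. By Fourier inversion and (12),
$$\|f\|_{L^1}\lesssim\max_{|\alpha|\le d+1}\|\partial^\alpha\mathcal Ff\|_{L^1}\lesssim(1+\sigma)^{2d+2}e^{-\sigma^2/8}\lesssim e^{-\sigma^2/16}.$$
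Since $\sigma^2\ge n/(5d)$, this proves (14).

**Step 5: most times are hidden.** Extend the Poisson processes to the whole line, and fix $t$ and $n$. Almost surely there is no trade at $t$. Let $u_1<u_2<\dots$ be the pooled trading times after $t$. The spacings $\Delta_i=u_{i+1}-u_i$ are independent exponentials of rate $d\lambda$.

For a measurable $f$ with values in $[0,1]$, put
$$x_i=f(\Delta_i)1\{u_i\le t+n\},\qquad\Sigma_f=\sum_ix_i,\qquad\mu_f=(1+d\lambda n)Ef(\Delta_1).$$
Then, for every integer $p\ge1$,
$$\Pr(\Sigma_f\ge p)\le\mu_f^p.\tag{15}$$
To see this, let $e_p=\sum_{i_1<\dots<i_p}x_{i_1}\cdots x_{i_p}$. For every $i\ge0$ we have $E(\sum_{i'>i}x_{i'}\mid u_1,\dots,u_{i+1})\le\mu_f$. Successive conditioning gives $Ee_p\le\mu_f^p$. On the other hand, $x_i\le1$ implies $(m+1)e_{m+1}\ge(\Sigma_f-m)e_m$ for all $m\ge0$. So $e_p\ge1$ when $\Sigma_f\ge p$, and Markov's inequality gives (15).

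Put $y=\varepsilon^2n$, $f_1(x)=1\{x\le y\}$ and $f_2(x)=\min(1,y/x)$. Then $Ef_1(\Delta_1)\le d\lambda y$ and $Ef_2(\Delta_1)\lesssim\lambda y\log(e+1/(\lambda y))$. Also $\lambda y\ge\theta^2/\lambda\ge T^{-2}$. For large $T$ it follows that
$$\mu_{f_1}\lesssim\theta^2n^2,\qquad\mu_{f_2}\lesssim\theta^2n^2\log T\le\theta n^2.$$
By (15), the event
$$\Sigma_{f_1}<d-1,\qquad\Sigma_{f_2}<2d-2\tag{16}$$
fails with probability $\lesssim n^{4d}\theta^{2d-2}$.

We show that (16) makes $t$ $n$-hidden. Form a graph on $[d]$ by joining the assets that trade at $u_i$ and $u_{i+1}$ whenever $u_i\le t+n$ and $\Delta_i\le y$. It has fewer than $d-1$ edges, so it is disconnected. Let $S$ be a component that does not contain the asset trading at $u_1$.

Let $\chi(u_i)$ be 1 if the asset trading at $u_i$ is in $S$, and 0 otherwise. Interpolate linearly, and put $\chi=0$ before $u_1$. On $[t,t+n]$, $\chi$ changes only across spacings longer than $y$. Hence
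$$\int_t^{t+n}\chi'^2\le\Sigma_{f_2}/y\le(2d-2)/y.$$
With $\rho(u)=\min(1,(u-t)_+/n)$, define
$$h_0=\varepsilon(1-\rho)\chi,\qquad h_j=1\{j\in S\}\,\rho.$$
Then $h(0)=0$, (13) holds, and
$$\int|h'|^2\le\frac{2\varepsilon^2}n+\frac{2\varepsilon^2(2d-2)}y+\frac dn\le\frac{5d}n.$$

If $t\ge n$, the trades before $t$ give a second, independent chance. On the mirror image of (16), construct $S$ and $\chi$ with time reflected about $t$. With $\tilde\rho(u)=\min(1,(t-u)_+/n)$, take
$$h_0=-\varepsilon(1-\tilde\rho)\chi,\qquad h_j=1\{j\in S\}(1-\tilde\rho).$$
This $h$ vanishes at 0, satisfies (13), and obeys the same bound. Consequently
$$\Pr(t\text{ is not }n\text{-hidden})\lesssim n^{8d}\theta^{4d-4}+1\{t<n\}\,n^{4d}\theta^{2d-2}.\tag{17}$$

**Step 6: the data laws are close.** The trading times and jump times have the same joint law under $Z^+$ and $Z^-$. Condition on both, and change the jump densities from $g_+$ to $g_-$ one jump at a time. The other jumps add an independent vector to the observations, so changing the jump at time $t$ costs at most $\vartheta(t)$ in total variation. Jumps arrive at rate 1, independently of the trades. The distance between the data laws is therefore at most $\int_0^TE\vartheta(t)\,dt$.

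Consider the smallest $n$ for which $t$ is not $n$-hidden. Applying (14) at $n-1$, or $\vartheta\le1$ if $n=1$, gives
$$\vartheta(t)\lesssim\sum_{n\ge1}e^{-n/(80d)}\,1\{t\text{ is not }n\text{-hidden}\}.$$
If there is no such $n$, then $\vartheta(t)=0$ and the bound still holds. By (17),
$$\int_0^TE\vartheta(t)\,dt\lesssim T\theta^{4d-4}+\theta^{2d-2}\le2\kappa^2.$$
For $\kappa$ small enough, depending only on $d$ and $\lambda_0$, the distance is at most $1/2$. Step 3 and the two-point bound now give a risk $\gtrsim\lambda^{-1}T^{-1/(4d-4)}$. Together with Step 1, this proves the theorem. ∎
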